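# Information criteria for the high-dimensional lasso control the false discovery rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The tuning parameter of the lasso is often chosen by adding $c\hat\sigma^2$ per selected variable to the residual sum of squares, with $c=2$ for AIC and $c=\log n$ for BIC. We show that $2/c$ is a false discovery rate (FDR) level, although the criterion never refers to the number of candidate variables. For orthogonal designs with known variance, the FDR is at most $2/(c-2\log c)$ in finite samples for every coefficient vector. It is at most $2/c$ when the coefficients come from a normal scale mixture. For independent Gaussian predictors with $p\ge n$, any consistent variance estimator, and a search over the entire path, the worst-case FDR over sparse coefficient vectors converges to exactly $2/c$. No condition on signal strength is needed. For a class of correlated designs, the number of false discoveries is asymptotically $2/c$ times an observable quantity.

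## 1 Introduction

Consider a response $Y\in\mathbb R^n$ and a design $\mathbb X\in\mathbb R^{n\times p}$ related by
$$Y=\mathbb X\beta_*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),$$
together with the lasso path
$$\hat\beta(\lambda)=\operatorname*{argmin}_{\beta}\ \frac1n\|Y-\mathbb X\beta\|_2^2+\lambda\|\beta\|_1 .$$
Homrighausen and McDonald (2016) observe that the logarithmic forms of AIC and BIC degenerate when $p>n$. They propose to choose $\lambda$ by minimizing
$$\hat R_\lambda=\frac1n\|Y-\mathbb X\hat\beta(\lambda)\|_2^2-\hat\sigma^2+\frac cn\,\hat\sigma^2\,\widehat{\mathrm{df}}(\lambda),\tag{1}$$
where $\hat\sigma^2$ is a high-dimensional variance estimator. For the designs studied here, $\widehat{\mathrm{df}}(\lambda)$ is the number of nonzero coefficients.

In their simulations $c=2$ predicts well, while $c=\log n$ selects variables much better when the signal is strong. They list the choice of $c$ among the poorly understood ingredients of (1). Stein's identity explains $c=2$, but it does not say what a larger value achieves.

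We show that a larger value controls the false discovery rate at level $2/c$. Specifically, we (1) prove finite-sample FDR bounds for orthogonal designs, (2) identify $2/c$ as the exact limiting worst-case FDR for independent Gaussian predictors with $p\ge n$ and unknown variance, and (3) determine the number of false discoveries for correlated designs, including autoregressive ones.

Section 2 reviews earlier work and gives an example. Section 3 states the finite-sample result and Section 4 the high-dimensional results. Section 5 discusses limitations and practical consequences. Proofs are in the appendices.

**Notation:** Let $\hat\lambda$ minimize (1) over all $\lambda\ge0$, with $\hat\beta(0)$ defined as a limit. Write $\mathcal S_*$ and $\hat{\mathcal S}$ for the supports of $\beta_*$ and $\hat\beta(\hat\lambda)$. Indices outside $\mathcal S_*$ are called *null*. Set
$$\hat s=|\hat{\mathcal S}|,\qquad V=|\hat{\mathcal S}\setminus\mathcal S_*|,\qquad \mathrm{FDP}=\frac{V}{\max(\hat s,1)},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$
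The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

## 2 Existing results on tuning and false discoveries

### 2.1 Generalized information criteria

The high-dimensional theory of information criteria concentrates on exact recovery of $\mathcal S_*$ (Chen and Chen, 2008; Kim, Kwon and Choi, 2012; Fan and Tang, 2013). It uses a penalty that grows with $p$, a lower bound on signal strength, and a cap on the size of the models searched. For Gaussian responses, Fan and Tang require $c/\log p\to\infty$. Their argument compares the penalized fit with its least squares refit, and so treats shrinkage as an error term.

More recently, Sardy, van Cutsem and van de Geer (2026) calibrate a criterion to control the probability of any selection when $\beta_*=0$. None of these results bounds the FDR for a general $\beta_*$.

### 2.2 False discovery rate procedures

The procedure of Benjamini and Hochberg (1995) is closely related to penalizing least squares fits of size $k$ by about $2k\log(p/k)$ (Abramovich et al., 2006). SLOPE builds similar $p$-dependent thresholds into a convex penalty and controls the FDR for orthogonal designs (Bogdan et al., 2015). Other methods add synthetic variables (Barber and Candès, 2015), or apply stopping rules (G'Sell et al., 2016) to the approximately exponential spacings of the lasso knots (Lockhart et al., 2014). When the sparsity is proportional to $n$ and $p$, no point of the lasso path has both negligible FDP and full power (Su, Bogdan and Candès, 2017).

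We know of no earlier FDR guarantee for (1). The following example shows why one might hold.

**Example 1.** Let $\mathbb X^\top\mathbb X=nI$ and $\hat\sigma=\sigma$. Put $U_j=(\mathbb X^\top Y)_j^2/(2n\sigma^2)$ and $\kappa=c/2$. The lasso selects $\{j:U_j>x\}$ for a threshold $x$ determined by $\lambda$, and minimizing (1) amounts to minimizing
$$Z(x)=\sum_{j}\min(U_j,x)+\kappa\,\#\{j:U_j>x\}.\tag{2}$$
Let $f_j$ be the density of $U_j$. For a null index, $f_j(x)=e^{-x}/\sqrt{\pi x}\ge \mathbb P(U_j>x)$. At any stationary point of $\mathbb EZ(x)$, therefore,
$$\sum_j\mathbb P(U_j>x)=\kappa\sum_jf_j(x)\ \ge\ \kappa\sum_{j\notin\mathcal S_*}\mathbb P(U_j>x).$$
The expected number of false selections is at most $2/c$ times the expected number of selections.

This is an effect of shrinkage. Admitting one more variable lowers the threshold for all those already selected, and this gain is what the criterion weighs against $c$. With least squares refitting, the criterion keeps every $j$ with $2U_j>c$, and the number of false selections grows linearly in $p$.

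## 3 A finite-sample guarantee

Example 1 concerns the expected criterion. The actual minimizer is random and is not a stopping time, so the usual martingale proofs of FDR control do not apply.

**Theorem 1.** *Let $\mathbb X^\top\mathbb X=nI$, $\hat\sigma=\sigma$ and $c>2$.*

*(a) For every $\beta_*\in\mathbb R^p$,*
$$\mathrm{FDR}\le\frac{2}{c-2\log c}.$$

*(b) If the $\beta_{*j}\sim N(0,v_j)$ are independent, with arbitrary variances $v_j\ge0$, then $\mathrm{FDR}\le 2/c$.*

By conditioning on the $v_j$, part (b) covers all centered normal scale mixtures on any support. This includes the Laplace coefficients simulated by Homrighausen and McDonald. If $\hat\sigma^2$ is the usual least squares estimator, conditioning on it multiplies the bound in (b) by $(n-p)/(n-p-2)$.

Both proofs use an idea of Soloff, Xiang and Fithian (2024): vary one coordinate, and measure the set of values for which it lies exactly at the threshold. Their procedure minimizes a different function and controls a local false discovery rate.

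## 4 Theoretical analysis in high dimensions

Now let $n\to\infty$. All quantities may depend on $n$ except for a fixed constant $\eta\in(0,1)$.

**Condition 1.** The rows of $\mathbb X$ are independent $N(0,\Sigma)$ vectors, independent of $\epsilon$, and $\Sigma_{jj}=1$.

**Condition 2.** The matrix $\Omega=\Sigma^{-1}$ satisfies $\sum_{k\ne j}|\Omega_{jk}|\le(1-\eta)\Omega_{jj}$ for all $j$.

**Condition 3.** We have $p\ge n$ and $|\mathcal S_*|\le s$, where $1\le s\le p^{1-\eta}$ and $s\log^5p\le n$.

**Condition 4.** We have $2+\eta\le c\le\log^2p$, and $\hat\sigma^2/\sigma^2\to1$ in probability, uniformly over such $\beta_*$.

Condition 2 is equivalent to the irrepresentable condition of Zhao and Yu (2006) holding for all supports and signs. It holds for $\Sigma_{jk}=\rho^{|j-k|}$ with any fixed $|\rho|<1$. Condition 3 allows $p$ to grow exponentially in a power of $n$ and says nothing about the sizes of the coefficients. In Condition 4, $\hat\sigma^2$ may depend on the data in any way, and no rate is needed. The scaled lasso (Sun and Zhang, 2012) is one valid choice.

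Our main result is the following.

**Theorem 2.** *Assume Conditions 1–4 with $\Sigma=I$ and $c$ fixed. Then*
$$\limsup_{n\to\infty}\ \sup_{\beta_*:\,|\mathcal S_*|\le s}\mathrm{FDR}\le\frac2c .$$
*If $s\to\infty$, the supremum converges to $2/c$.*

For correlated designs, the model size is replaced by the observable quantity
$$\hat W=n\,\hat\xi^\top(\mathbb X_{\hat{\mathcal S}}^\top\mathbb X_{\hat{\mathcal S}})^{-1}\hat\xi ,$$
where $\hat\xi$ is the vector of signs of the selected coefficients. Let $s'=0$ if the null predictors are uncorrelated with the others, and $s'=s$ otherwise.

**Theorem 3.** *Assume Conditions 1–4.*

*(a) There is $\gamma>0$, depending only on $\eta$, such that for every $\alpha>0$,*
$$V\le\frac{2+\alpha}{c}\,\hat W+O_{\mathbb P}(1+s'p^{-\gamma}).$$

*(b) If $\Sigma=I$, then $\hat W=(1+o_{\mathbb P}(1))\hat s$. If $\sum_{j\neq k\in\mathcal S_*}|\Sigma_{jk}|=o(s)$, then $\hat W=\hat s+o_{\mathbb P}(s)$.*

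*(c) If $c$ is bounded and $s\to\infty$, then $V=(2/c)\hat W+o_{\mathbb P}(s)$. If also $\Sigma=I$, the number of true discoveries is*
$$\hat s-V=\sum_{j\in\mathcal S_*}\Phi\Big(\frac{\sqrt n|\beta_{*j}|}{\sigma}-\sqrt{2\log(p/s)}\Big)+o_{\mathbb P}(s).\tag{3}$$

The second hypothesis in (b) holds in probability for a uniformly random support. Thus, for an autoregressive design with any fixed correlation, fixed $c$ and $s\to\infty$, the FDP tends to $2/c$ whenever $\hat s/s$ stays away from zero.

Parts (a) and (b) also cover BIC. When $\Sigma=I$ and $\hat s/\log n\to\infty$, its FDP is at most $(2+o_{\mathbb P}(1))/\log n$, however large $p$ is within Condition 3.

For AIC the conclusion is the opposite. Suppose $s\to\infty$ and the sum in (3) is of order $s$. Since $\hat s$ is nonincreasing in $c$, letting $c\downarrow2$ in part (c) shows that the FDP of AIC tends to one.

Finally, (3) does not depend on $c$. It matches the sharp multiple testing boundary for the Gaussian sequence model (Abraham, Castillo and Roquain, 2024). To first order, lowering the FDR level costs no power.

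## 5 Discussion

These results give the constant in (1) an interpretation that requires no knowledge of $p$, the sparsity or the signal strength. They also account qualitatively for the contrast between $c=2$ and $c=\log n$ reported by Homrighausen and McDonald.

We have not removed the term $2\log c$ from Theorem 1(a), although we expect that this is possible. The high-dimensional results assume Gaussian designs, and for correlated designs they bound $V$ with an additive remainder instead of bounding the FDR itself. The power of $\log p$ in Condition 3 is not optimized. We report no simulations, and the approximations may be rough at moderate sample sizes.

### 5.1 Overall recommendations

For a sparse problem with weakly dependent predictors, an analyst who wants FDR level $q$ should minimize (1) with $c=2/q$. The residuals must be those of the lasso itself, with any refitting postponed until after selection. When the selected predictors are correlated, $2\hat W/c$ estimates the number of false discoveries.

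## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.

Abramovich, F., Benjamini, Y., Donoho, D. and Johnstone, I. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34.

Barber, R. and Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *JRSS B* 57.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95.

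Dobrushin, R. (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* 15.

Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9.

Fan, Y. and Tang, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *JRSS B* 75.

G'Sell, M., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. *JRSS B* 78.

Homrighausen, D. and McDonald, D. (2016). A study on tuning parameter selection for the high-dimensional lasso. arXiv:1602.01522.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. *JMLR* 13.

Lockhart, R., Taylor, J., Tibshirani, R. J. and Tibshirani, R. (2014). A significance test for the lasso. *Ann. Statist.* 42.

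McCoy, M. and Tropp, J. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51.

Sardy, S., van Cutsem, M. and van de Geer, S. (2026). The pivotal information criterion. arXiv:2603.04172.

Soloff, J., Xiang, D. and Fithian, W. (2024). The edge of discovery: controlling the local false discovery rate at the margin. *Ann. Statist.* 52.

Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the lasso path. *Ann. Statist.* 45.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* 7.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* 40.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.

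Zhao, P. and Yu, B. (2006). On model selection consistency of lasso. *JMLR* 7.

## A Proof of Theorem 1 and supporting results

In the two lemmas, $U_1,\dots,U_p$ are independent positive variables with densities, and some indices are designated null. We select $\{j:U_j>\hat x\}$, where $\hat x$ is the smallest minimizer of (2) over $x\ge0$. Ties between different selected sets have probability zero.

**Lemma 4.** *Suppose the null variables share a density $f$ and survival function $\bar F$ with $f\ge\bar F>0$. Then $q=\mathrm{FDR}$ satisfies $\kappa q\le1+q\log(2/q)$.*

*Proof.* Fix a null $j$ and condition on the other variables. Let $Z_0$ be (2) with index $j$ omitted. Let $x_0$ be the smallest minimizer of $Z_0(x)+x$, let $m$ be the minimum value, and put $k=1+\#\{i\ne j:U_i>x_0\}$. Define
$$\psi(u)=u+\min_{x\ge u}Z_0(x),\qquad \mathcal E=\{u:Z_0(u)=\min_{x\ge u}Z_0(x)\}.$$
The function $\psi$ is continuous, piecewise linear and strictly increasing. On $(x_0,\infty)$ its slope is at most $1+k\mathbf 1_{\mathcal E}$. Since $\psi(x_0)\le m$, there is $u_0>x_0$ with $\psi(u_0)=m+\kappa$, and
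$$\kappa\le(u_0-x_0)+k\,|\mathcal E\cap(x_0,u_0)|.\tag{4}$$

The minimum of $Z$ over $x\ge U_j$ is $\psi(U_j)$. For $x<U_j$ we have $Z(x)=Z_0(x)+x+\kappa\ge m+\kappa$. Consequently:

- if $U_j>u_0$, then $\hat x=x_0$, index $j$ is selected, and $\hat s=k$;
- if $U_j<u_0$, then $j$ is not selected, and $\hat x=U_j$ whenever $U_j\in\mathcal E$.

Let $\Lambda=-\log\bar F$, so that $\Lambda'\ge1$ and $\Lambda(U_j)$ is standard exponential. By memorylessness,
$$u_0-x_0\le\mathbb E[\Lambda(U_j)-\Lambda(x_0)-1\mid U_j>u_0].$$
Also $f\ge\bar F(u_0)$ on $(0,u_0)$. Multiply (4) by $\bar F(u_0)/k$ and average over the other variables to get
$$(\kappa+1)\,\mathbb E\Big[\frac1{\hat s};\,j\in\hat{\mathcal S}\Big]\le\mathbb E\Big[\frac{\Lambda(U_j)-\Lambda(\hat x)}{\hat s};\,j\in\hat{\mathcal S}\Big]+\mathbb P(\hat x=U_j).$$
The last probabilities sum over $j$ to at most one.

Order the null values of $\Lambda(U_j)$ as $w_1>w_2>\cdots$, and append a zero. By Rényi's representation, the $E_i=i(w_i-w_{i+1})$ are independent standard exponentials. The sum of $\Lambda(U_j)-\Lambda(\hat x)$ over selected nulls is at most $E_1+\dots+E_V$. Hence
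$$(\kappa+1)q\le1+\mathbb E[\mathrm{FDP}\cdot M],\qquad M=\sup_l\frac{E_1+\dots+E_l}{l}.$$

For $\rho\in(0,1)$ put $a(\rho)=\log(1/\rho)/(1-\rho)$. The process $\exp\{(1-\rho)\sum_{i\le l}(E_i-a(\rho))\}$ is a mean-one martingale. When the sum first becomes positive, its value is standard exponential, so the martingale has conditional mean $1/\rho$. Optional stopping gives $\mathbb P(M>a(\rho))\le\rho$.

Since the FDP lies in $[0,1]$ and has mean $q$,
$$\mathbb E[\mathrm{FDP}\cdot M]\le\int_0^qa(\rho)\,d\rho\le q\{\log(1/q)+1+\log2\}.$$
Here we used that $a(\rho)-\log(1/\rho)$ is increasing, with integral $\pi^2/6-1<\log2$ over $(0,1)$. ∎

**Lemma 5.** *Suppose all the densities $f_j$ are continuously differentiable, decreasing and log-convex on $(0,\infty)$, and $-f_j'\ge f_j$ for null $j$. Then $\mathrm{FDR}\le1/\kappa$.*

*Proof.* Order all the variables as $w_1>\dots>w_p>w_{p+1}=0$. Put $x_k=k(w_k-w_{k+1})$ and $T_k=\sum_{i>k}x_i$. Then $Z(w_{k+1})=T_k+\kappa k$, and $\hat s$ minimizes this over $0\le k\le p$.

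The ordered sample has density $F(w)=\sum_\pi\prod_if_{\pi(i)}(w_i)$, where the sum is over permutations. This function is symmetric, convex and decreasing, so $0\ge\partial_1F\ge\dots\ge\partial_pF$ at an ordered point. The derivatives
$$a_k=\frac{\partial F}{\partial x_k}=\frac1k\sum_{i\le k}\partial_iF$$
therefore satisfy $0=:a_0\ge a_1\ge\dots\ge a_p$. In the coordinates $(T_0,\dots,T_{p-1})$, we get $\partial F/\partial T_k=a_{k+1}-a_k\le0$.

Let $V_k$ count the nulls among the $k$ largest variables. The hypotheses give $F\cdot\mathbb E[V_k/k\mid w]\le-a_k$. With the other spacings fixed, the event $\{\hat s=k\}$ is empty or is an upper half-line in $x_k$. At its endpoint, the minimum is attained both at $k$ and at some $l<k$. Integrating in $x_k$ gives
$$\mathrm{FDR}\le\sum_{l<k}I_{lk},$$
where $I_{lk}$ integrates the density of the spacings over the part of the hyperplane $T_l-T_k=\kappa(k-l)$ on which $l$ and $k$ are both minimizers. We may compute $I_{lk}$ in the $T$ coordinates by eliminating $T_l$. Indeed, $x\mapsto T$ preserves volume, and both $x_k$ and $T_l$ have coefficient one in this equation.

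List $T_0,\dots,T_{p-1}$ in random order as $\vartheta_1,\dots,\vartheta_p$. Their density $\tilde F$ is symmetric and nonincreasing in each coordinate. The problem is now to minimize $\vartheta_{(i)}-\kappa i$ over the increasing order statistics, with $\vartheta_{(0)}=0$.

We follow the argument of Soloff, Xiang and Fithian (2024, Lemma 2). Fix $\vartheta_{-1}$. Let $\varphi(v)$ be the minimum when $\vartheta_1=v$, and let $\varphi_\infty$ be the minimum when $\vartheta_1$ is deleted. Then $\varphi(0)=\varphi_\infty-\kappa$, and $\varphi(v)=\varphi_\infty$ for large $v$. The function $\varphi$ is continuous, with slope one where $\vartheta_1$ is the minimizer and zero elsewhere. Thus $\vartheta_1$ is the minimizer on a set of length $\kappa$ lying below $v_0=\min\{v:\varphi(v)=\varphi_\infty\}$.

If $\vartheta_1$ ties for the minimum with a smaller point, then $\varphi(\vartheta_1)=\varphi_\infty$, while $\varphi<\varphi_\infty$ just to its left. So $\vartheta_1=v_0$, and
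$$\kappa\sum_{l<k}I_{lk}\le\kappa p\int\tilde F(v_0,\vartheta_{-1})\,d\vartheta_{-1}\le p\,\mathbb P(\vartheta_1\text{ is the minimizer})\le1 .\qquad∎$$

*Proof of Theorem 1.* By Example 1, Lemma 4 applies and gives $c\le2/q+2\log(2/q)$. If $q\ge2/c$, then $c\le2/q+2\log c$, which proves (a). In (b), $U_j$ has density proportional to $x^{-1/2}\exp\{-x/(1+nv_j/\sigma^2)\}$, so Lemma 5 applies. ∎

## B Proof of Theorem 3 and supporting results

Rescale by setting $X=\mathbb X/\sqrt n$, $G=X^\top X$, $y=Y/\sigma$, $\theta=\sqrt n\beta_*/\sigma$ and $t=\sqrt n\lambda/(2\sigma)$. From now on $\epsilon$ is standard normal and $S=\mathcal S_*$. The lasso solution $b(t)$ minimizes $\frac12\|y-Xb\|^2+t\|b\|_1$. Almost surely it is unique, continuous and piecewise linear, with linearly independent active columns (Tibshirani, 2013).

Let $r(t)$, $A(t)$, $\xi(t)$ and $V(t)$ be its residual, support, sign vector and number of active nulls. Put $u(t)=X^\top r(t)$ and $W(t)=\xi_A^\top G_{AA}^{-1}\xi_A$. The selected value $\hat t$ minimizes
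$$\mathcal C(t)=\|r(t)\|^2+\hat c\,|A(t)|,\qquad\hat c=c\hat\sigma^2/\sigma^2 .$$
If $P_A$ projects onto the span of $X_A$, then $r=(I-P_A)y+tX_AG_{AA}^{-1}\xi_A$. Hence, between knots,
$$\frac{d}{dt}\|r(t)\|^2=2tW(t).\tag{5}$$

Let $L=\log p$ and $\nu(t)=2(p-|S|)\bar\Phi(t)$. Define $t_0<t_1<\tau$ by
$$\nu(t_0)=sL^{3/2},\qquad\nu(t_1)=sL^{5/4},\qquad\nu(\tau)=s .$$
All three are of order $\sqrt L$ and equal $\sqrt{2\log(p/s)}+o(1)$. Put $K=\lceil4sL^{3/2}\rceil$ and $\omega=L^{-9/8}$.

Write $\|v\|_{(K)}$ for the Euclidean norm of the $K$ largest entries of $|v|$. Absolute values and inequalities of arrays are entrywise. The positive constants $C$ and $\gamma$ depend only on $\eta$ and may change between lines.

Let $g=X^\top\epsilon$ and $z=\sqrt n\,g/\|\epsilon\|$, so that $z\sim N(0,\Sigma)$. We work on the following event, whose probability tends to one:

- $\|G_{JJ}-\Sigma_{JJ}\|_{\rm op}\le\delta:=CL^{-5/4}$ whenever $|J|\le3K$;
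- $\|z\|_\infty\le2\sqrt L$ and $\|g-z\|_\infty\le L^{-3/2}$;
- the smallest singular value of $X$ is at least $p^{-2}$.

The first item is the standard bound $C\sqrt{KL/n}$ for Gaussian sample covariances (Vershynin, 2012), with a union bound over $J$. The third follows from Edelman (1988). Both use Lemma 6(i) below. On this event,
$$\|v\|\le Ca\sqrt k\quad\text{if } v \text{ has } k\le3K \text{ nonzero entries and } |Gv|\le a \text{ on its support.}\tag{6}$$

We compare $G$ with $\Sigma$, as do Javanmard and Montanari (2018), and propagate errors by the comparison method of Dobrushin (1970). Define $D=\operatorname{diag}(1/\Omega_{jj})$, $B=I-D\Omega$ and $H=(I-|B|)^{-1}$. For a sign vector $\xi$ with support $A$, let $Q(\xi)=\xi_A^\top\Sigma_{AA}^{-1}\xi_A$.

**Lemma 6.** *(i) We have $\eta\le D_{jj}\le1$. The row sums of $H$ are at most $1/\eta$. The row and column sums of $H$, $|\Sigma|$ and $|\Omega|$ are at most $C$, and $\|Hv\|_{(K)}\le C\|v\|_{(K)}$.*

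*(ii) If $j\notin A$, then $\|\Sigma_{AA}^{-1}\Sigma_{Aj}\|_1\le1-\eta$.*

*(iii) Adding one nonzero sign to $\xi$ increases $Q$ by an amount in $[\eta^2,4/\eta]$. Moreover $|Q(\xi)-|A||\le C\sum_{j\ne k\in A}|\Sigma_{jk}|$.*

*Proof.* The row sums of $|B|$ are at most $1-\eta$, and $(I-B)\Sigma=D$. Hence $D_{jj}\ge\eta$ and $|\Sigma|\le HD$. Also $D_{jj}\le1$, since it is a conditional variance. The Neumann series bounds the row sums of $H$, and symmetry of $HD$ bounds its column sums. For $|J|=K$, Cauchy–Schwarz gives $\sum_{j\in J}(Hv)_j^2\le C\sum_kv_k^2\sum_{j\in J}H_{jk}$. The weights on $v_k^2$ are at most $C$ and total at most $CK$. This proves (i).

The vector $v=\Sigma_{\cdot A}\Sigma_{AA}^{-1}\xi_A$ equals $\xi$ on $A$ and $Bv$ off $A$. Hence $|v_j|\le1-\eta$ off $A$, which gives (ii). Adding index $j$ increases $Q$ by $(\xi_j-v_j)^2/\operatorname{Var}(z_j\mid z_A)$, and the denominator lies in $[\eta,1]$. Finally, $|A|-Q=\xi_A^\top(\Sigma_{AA}-I)(\Omega v)_A$ and $\|\Omega v\|_\infty\le C$. ∎

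Set $\chi=u+Db$, and let $[\,\cdot\,]_t$ denote truncation to $[-t,t]$. The optimality conditions say that $u=[\chi]_t$ and $A=\{j:|\chi_j|>t\}$. Moreover,
$$\chi=Bu+(I-B)\{X^\top y-(G-\Sigma)b\}.\tag{7}$$
Call a null $j$ *exceptional* at $t$ if
$$|\chi_j|\le t\ \text{ and }\ |z_j|>(1+3\omega)t,\qquad\text{or}\qquad|\chi_j|\ge t\ \text{ and }\ |z_j|<(1-3\omega)t.$$

**Lemma 7.** *With probability tending to one, for all $t\ge t_0$ we have $|A(t)|\le K$, and the number of exceptional nulls is at most*
$$CL^{-1/4}V(t)+p^{-\gamma}(\nu(t)+s').\tag{8}$$
*For each $\alpha>0$, uniformly in $t\ge t_0$,*
$$|V(t)-\nu(t)|\le\alpha\nu(t)+O_{\mathbb P}(1+s'p^{-\gamma}).\tag{9}$$

*Proof. Step 1: the restricted path.* Let $b^0(t)$ be the lasso restricted to $S$, with residual $r^0$, and put $h=\theta-b^0$. Write $X=X_S\Sigma_{SS}^{-1}\Sigma_{S\cdot}+\tilde X$. Then $\tilde X$ is independent of $(X_S,\epsilon)$, and hence of $h$.

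By (6), $\|h/t\|\le C\sqrt s$. The optimality conditions show that $h/t$ is unchanged if the entries of $\theta/t$ are truncated at twice this bound. By strong convexity, $h/t$ is a $C$-Lipschitz function of these truncated entries and of $g_S/t$. All of these are monotone in $t$. So the curve $\{h(t)/t:t\ge t_0\}$ has length at most $Cs^{3/2}$, and it has a $1/p$-net of at most $Cp^3$ points. A conditional Gaussian union bound gives, with probability tending to one,
$$\|\tilde X^\top Xh(t)\|_\infty\le Ct\sqrt{sL/n}\le CtL^{-2}\qquad(t\ge t_0).$$
Together with Lemma 6(ii), this gives $\|X^\top r^0\|_\infty\le Ct$.

In Steps 2 and 3, assume that $|A(t)|\le K$.

*Step 2: a comparison inequality.* Let $\Delta=b-b^0$. By monotonicity of subgradients, the coordinates in $S$ contribute nonpositively to $\|X\Delta\|^2=\Delta^\top X^\top(r^0-r)$. Hence $\|X\Delta\|^2\le Ct\|b_{S^c}\|_1$, and $\|\Delta\|\le Ct\sqrt{V(t)}$.

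We can write $u=g+G(h-\Delta)=\Sigma(\theta'-b)+z+e$, where $\theta'$ is supported on $S$ and
$$e=(g-z)+\tilde X^\top Xh-(G-\Sigma)\Delta .$$
The first two terms of $e$ are $o(\omega t)$ in sup norm. The third has $\|\cdot\|_{(K)}$ norm at most $C\delta t\sqrt{V(t)}$. Therefore
$$(H|e|)_j\le\omega t\tag{10}$$
for all but $C\delta^2\omega^{-2}V(t)\le CL^{-1/4}V(t)$ indices.

Applying $I-B$ to the formula for $u$ shows that every null $k$ satisfies
$$\chi_k=z_k+e_k+\{B(u-z-e)\}_k.\tag{11}$$
Put $d=|u-z-e|$. Let $f_k=t+|z_k|$ on $S$ and $f_k=(|z_k|-t)_+$ off $S$. Since $u=[\chi]_t$, equation (11) gives $d\le|B|d+f+|e|$.

If $j$ is exceptional, this inequality still holds with $f_j$ replaced by zero, because either $u_j=\chi_j$ or $f_j=0$ already. Multiplying through by $H$ and using (11) again yields
$$3\omega t<\big||z_j|-t\big|\le|\chi_j-z_j|\le\sum_{k\ne j}H_{jk}f_k+(H|e|)_j.\tag{12}$$

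*Step 3: counting.* Consider an exceptional $j$ satisfying (10). By (11) and $|Bu|\le(1-\eta)t$, either $|z_j|>t$ or $|\{(I-B)z\}_j|\ge\eta t/2$. This forces $t\le C\sqrt L$. For a given $j$, the probability that it happens for any $t\ge t_0$ is at most $p^{-\gamma}$.

The nulls with $\sum_{k\in S}H_{jk}f_k>\omega t$ lie in a deterministic set of size at most $Cs'/\omega$. By Markov's inequality, they contribute at most $s'p^{-\gamma}$.

For the remaining nulls, cover $[t_0,C\sqrt L]$ by intervals $[x,x+1]$, and put
$$F_j=\sum_{k\notin S,\,k\ne j}H_{jk}(|z_k|-x)_+ .$$
For $t\in[x,x+1]$, inequality (12) leaves two possibilities.

The first is that $|z_j|\ge(1-\eta/4)x$ and $F_j>\omega x$. Lemma 6(ii) gives $|\Sigma_{jk}|\le1-\eta$. Conditioning on $z_k$ and splitting at $|z_k|=(1+\eta/4)x$, we obtain
$$\mathbb E\big[|z_k|;\ |z_k|\ge x,\ |z_j|\ge(1-\eta/4)x\big]\le p^{-\gamma}\bar\Phi(x).\tag{13}$$
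The second is that $F_j\ge\eta x/5$. This implies
$$\sum_{k\notin S}H_{jk}\big(|z_k|-(1+\eta^2/10)x\big)_+\ge\eta x/10 .$$
In each case, Markov's inequality bounds the expected number of such $j$ by $p^{-\gamma}\nu(x)$. There are $O(\sqrt L)$ intervals, and $\nu(x)\le p^{o(1)}\nu(x+1)$. A second use of Markov's inequality proves (8).

*Step 4: conclusion.* Let $N(t)=\#\{j\notin S:|z_j|>t\}$. Functions of a Gaussian pair have correlation at most the absolute correlation of the pair (Gebelein's inequality), so $\operatorname{Var}N(t)\le C\nu(t)$. Apply Chebyshev's inequality along a geometric grid of values of $\nu$, and interpolate by monotonicity. This gives $|N(t)-\nu(t)|\le\alpha\nu(t)+O_{\mathbb P}(1)$ uniformly in $t$. Since $\omega L\to0$, we also have $\nu((1\pm3\omega)t)=(1+o(1))\nu(t)+o(1)$. Thus (8) implies (9).

The same bounds show that $\#\{j:|u_j(t)|=t\}<K$ whenever $|A(t)|\le K$. The set of $t\ge t_0$ with $|A(t)|\le K$ is therefore relatively open, by continuity of $u$. It is closed by continuity of $b$, and it contains all large $t$. So it is all of $[t_0,\infty)$. ∎

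In particular, $W(t)=(1+o(1))Q(\xi(t))\asymp|A(t)|$ for $t\ge t_0$.

**Lemma 8.** *On the event of Lemma 7, for all $t'>t\ge t_0$,*
$$|A(t')\setminus A(t)|\le C\delta^2|A(t)|,\qquad W(t')\le(1+o(1))W(t),\qquad\|\chi_S(t')-\chi_S(t)\|\le C\sqrt s\,(t'-t).$$

*Proof.* Use primes for quantities at $t'$, and put $a=t'-t$. The optimality conditions give $\|X(b-b')\|^2\le a\|b-b'\|_1$, so $\|b-b'\|\le Ca|A\cup A'|^{1/2}$.

Let $d=(|\chi-\chi'|-(1-\eta)a)_+$. Then $|u-u'|\le\max(a,|\chi-\chi'|)\le a+d$. By (7),
$$d\le|B|d+|(I-B)(G-\Sigma)(b-b')|,$$
and hence $\|d\|_{(K)}\le C\delta a|A\cup A'|^{1/2}$. Since $\delta^2K=o(s)$, this proves the third claim.

If $\xi_j'\ne0$ and $\xi_j'\ne\xi_j$, then $|\chi_j-\chi_j'|>a$, so $d_j\ge\eta a$. The number $k$ of such indices therefore satisfies $k\le C\delta^2(|A|+k)$, which gives the first claim. Lemma 6(iii) yields $Q(\xi')\le Q(\xi)+Ck$, which gives the second. ∎

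The next lemma excludes the dense end of the path. Its first step is an exponential counterpart of the fixed-$\lambda$ bounds of Bellec and Zhang (2021), close in spirit to McCoy and Tropp (2014).

**Lemma 9.** *With probability tending to one, $\hat t\ge t_1$.*

*Proof.* Condition on $X$. Choose $a\in(0,1)$ with $2/(1-a)^2\le2+\eta/2$, and put $M=4/a$.

For fixed $t>0$, the fit $Xb$ is a 1-Lipschitz function of $y$, with derivative $P_A$ almost everywhere (Tibshirani and Taylor, 2012). Put $v=X(b-\theta)$. The map $\epsilon\mapsto\epsilon-av$ is injective, with Jacobian $(1-a)^{|A|}$. Changing variables in the Gaussian integral gives
$$\mathbb E\big[(1-a)^{|A|}\exp\{a\epsilon^\top v-a^2\|v\|^2/2\}\big]\le1 .$$
Take a grid of mesh $p^{-M-3}$ in $(0,t_1]$. With probability tending to one, at every grid point,
$$\|\epsilon\|^2-\|r\|^2=2\epsilon^\top v-\|v\|^2\le\frac{2|A|}{1-a}+CL .$$

Since $\|dr/dt\|\le\|r\|/t\le p^2\|u\|/t\le p^3$, each $t\in[0,t_1]$ has a grid point $t'$ with $\|r-r'\|\le p^{-M}$. We claim that $|A|\ge(1-a)|A'|-1$ for all such pairs.

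Suppose not, and put $k=|A'|$. Consider the vectors in the span of $X_{A'}$ that are orthogonal to $X_A$ and to $X_{A'}G_{A'A'}^{-1}\xi'_{A'}$. They form a space of dimension greater than $ak$, determined by $(A,A',\xi')$. The projection of $y$ onto this space equals that of $X(b'-b)$, so it has norm at most $p^{-M}$. For a fixed triple, this has probability at most $p^{-Mak}=p^{-4k}$. There are at most $p^{3k}$ triples for each $k\ge1$, so the claim holds with probability tending to one. It follows that
$$\Gamma(t):=\|\epsilon\|^2-\|r(t)\|^2\le(2+\eta/2)|A(t)|+CL\qquad(0\le t\le t_1).\tag{14}$$

By (9), $|A(\tau)|=O_{\mathbb P}(s)$. Then (6) gives
$$\|\theta-b(\tau)\|^2=O_{\mathbb P}(sL),\qquad\|r(\tau)\|^2\le\|\epsilon\|^2+O_{\mathbb P}(sL).\tag{15}$$
Integrate (5) over $[t_1,t_1+1/t_1]$ and use (9) and (15). This shows that $\Gamma(t)\ge sL^{5/4}/C$ for all $t\le t_1$. By (14) and Condition 4, such $t$ satisfy
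$$\mathcal C(t)-\|\epsilon\|^2\ge c\,sL^{5/4}/C .$$
On the other hand, $\mathcal C(\tau)-\|\epsilon\|^2\le O_{\mathbb P}(sL+cs)$, which is of smaller order. ∎

*Proof of Theorem 3. Part (a).* Fix a small $a>0$, and define $t'$ by $t'^2=\hat t^2+2a$. Since $\mathcal C(t')\ge\mathcal C(\hat t)$, equation (5) and Lemma 8 give
$$\hat c\,\{V(\hat t)-V(t')-C\delta^2\hat s\}\le(2a+o(1))\hat W .$$
Here $c\delta^2\to0$ and $\hat s\le C\hat W$. The hazard bound in Example 1 gives $\nu(t')\le e^{-a}\nu(\hat t)$. So (9), with $\alpha=a^2$, yields
$$V(\hat t)-V(t')\ge(a-Ca^2)V(\hat t)-O_{\mathbb P}(1+s'p^{-\gamma}).$$
Taking $a$ small proves (a).

*Part (b).* The first assertion follows from $W=(1+o(1))Q$. For the second, let $J=\{j\notin S:|z_j|\ge(1-3\omega)t_0\}$. By the calculation in (13),
$$\mathbb E\sum_{j\in J}\ \sum_{k\in(S\cup J)\setminus\{j\}}|\Sigma_{jk}|=o(s).$$
Every selected null outside $J$ is exceptional. Lemma 6(iii) and (8) therefore give
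$$\hat W=\hat s+O\Big(\sum_{j\ne k\in S}|\Sigma_{jk}|\Big)+o_{\mathbb P}(s+\hat s).$$
The sum is always at most $Cs$. Combining this with (a), $\hat s\le s+V$ and $c\ge2+\eta$, we see that $\hat s$ and $\hat W$ are always $O_{\mathbb P}(s)$. This proves (b).

*Part (c).* We first show that few relevant variables enter near $\tau$. Let $\chi^*$ be the unique fixed point of the sup-norm contraction
$$\chi\mapsto B[\chi]_\tau+D\theta+(I-B)z .$$
By (7),
$$|\chi(\tau)-\chi^*|\le H\big|(I-B)\{g-z+(G-\Sigma)(\theta-b(\tau))\}\big| .$$
Put $\tau_+=\tau+L^{-1/4}$. Then (15) and Lemma 8 give $\|\chi_S(t)-\chi_S^*\|^2=o_{\mathbb P}(s)$ uniformly on $[t_0,\tau_+]$.

Now hold $z-z_j\Sigma_{\cdot j}$ fixed; it is independent of $z_j$. Changing $z_j$ by $x$ changes only coordinate $j$ of $(I-B)z$, by $D_{jj}x$. By contraction, the largest change in $\chi^*$ occurs at coordinate $j$. The $j$th equation then shows that this change is at least $\eta|x|/2$ in absolute value. Thus $\mathbb P(\chi_j^*\in I)\le C|I|$ for every interval $I$. Consequently,
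$$\sup_{t_0\le t\le\tau_+}\big|(A(t)\cap S)\,\triangle\,\{j\in S:|\chi_j^*|>\tau\}\big|=o_{\mathbb P}(s).\tag{16}$$

On the event $\hat t\le\tau_+$, compare $\hat t$ with $t'$, where $t'^2=\hat t^2-2a$. Lemma 9 ensures that $t'\ge t_0$. By (5), Lemma 8 and (16),
$$(2a-o(1))\hat W\le\hat c\,\{V(t')-V(\hat t)\}+o_{\mathbb P}(s).$$
Mills' ratio gives $\nu(t')=(e^a+o(1))\nu(\hat t)$. Using (9) and letting $a\downarrow0$, we get $V\ge2\hat W/c-o_{\mathbb P}(s)$. Part (a) gives the reverse inequality.

On the event $\hat t>\tau_+$, comparison with $\tau$ gives $\int_\tau^{\tau_+}2tW(t)\,dt\le\hat c|A(\tau)|=O_{\mathbb P}(s)$. By Lemma 8, $|A(\tau_+)|=O_{\mathbb P}(sL^{-1/4})$. Hence $\hat s$, $V$ and $\hat W$ are all $o_{\mathbb P}(s)$, and the equality holds again.

On both events, (16) gives $\hat s-V=\#\{j\in S:|\chi_j^*|>\tau\}+o_{\mathbb P}(s)$. If $\Sigma=I$, then $\chi^*=\theta+z$, and Chebyshev's inequality yields (3). ∎

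## C Proof of Theorem 2

Theorem 3 controls the FDP when $\hat s$ diverges. We show that, along subsequences, either this suffices or the problem reduces to Lemma 5.

Fix any sequence of coefficient vectors. It is enough to show that every subsequence has a further one along which $\limsup\mathrm{FDR}\le1/\kappa$, where $\kappa=c/2$. Index the path, and $\nu$, by $x=t^2/2$. Put $x_0=t_0^2/2$, and define $x_*$ by $\nu(x_*)=1$. Let
$$U_j=(\theta_j+z_j)^2/2,\qquad m(x)=\sum_j\mathbb P(U_j>x),\qquad\rho_j(x)=(1-|\theta_j|/t)_+ .$$
By Mills' ratio, the hazard rate of $U_j$ at $x$ is $\rho_j(x)+O(1/t)$, uniformly in $\theta_j$. Thus, uniformly in $j$, in $x\ge x_0$ and in bounded $v$,
$$\mathbb P(U_j>x+v)=\{e^{-\rho_j(x)v}+o(1)\}\,\mathbb P(U_j>x).\tag{17}$$

*Step 1: approximating the path.* For $t_0\le t\le2\sqrt L$, put $\bar b=\theta-[\theta]_t$. This vector has at most $2m(x)$ nonzero entries. Since $\Sigma=I$,
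$$\chi=\theta+g+(G-I)[\theta]_t+(G-I)(\bar b-b).$$
The curve $t\mapsto[\theta]_t$ is deterministic and piecewise linear, with at most $s$ knots. Bernstein's inequality at its knots and endpoints gives $\|(G-I)[\theta]_t\|_\infty\le CtL^{-2}$ throughout, with probability tending to one. By (6), $\|\bar b-b\|^2\le Ct^2(m(x)+|A(x)|)$. Therefore
$$\#\{j:|\chi_j-\theta_j-z_j|>\omega t\}\le CL^{-1/4}\{m(x)+|A(x)|\}.\tag{18}$$
The $U_j$ are independent. By (17), (18) and the Chebyshev argument in Lemma 7, for each $\alpha>0$ we have, uniformly on this range,
$$\big||A(x)|-m(x)\big|\le\alpha m(x)+O_{\mathbb P}(1).\tag{19}$$
Also, (8) with $s'=0$ shows that for fixed $M$,
$$\mathbb P(\hat x>x_*+M,\ V>0)\le e^{-M}+o(1).\tag{20}$$

*Step 2: cases with many discoveries.* If $m(x_*)\to\infty$, then (17) and (19) show that $\hat s$ diverges on $\{\hat x\le x_*+M\}$. Theorem 3(a,b) and (20) then give the result.

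Call a deterministic sequence $x_n\in[x_0,x_*]$ *dominant* if $m(x_n)\to\infty$ and, for some fixed $M$,
$$\liminf_n\frac1{m(x_n)}\int_0^Mm(x_n+v)\,dv>\kappa .$$
For such a sequence, (5) and (19) give $\|r(x_n+M)\|^2>\mathcal C(x_n)$ with probability tending to one. Hence $\hat x<x_n+M$ and $\hat s\to\infty$, so Theorem 3 applies again.

We may now assume that $m(x_*)$ is bounded and that no subsequence admits a dominant sequence.

*Step 3: minimizers far below $x_*$.* We claim that
$$\lim_{M\to\infty}\limsup_n\mathbb E[\mathrm{FDP};\ \hat x<x_*-M]=0.\tag{21}$$
Otherwise, along a subsequence, there are $\alpha>0$ and $M_n\to\infty$ such that $\{\hat x<x_*-M_n,\ \mathrm{FDP}>\alpha\}$ has probability bounded away from zero.

On $[x_0,x_*-M_n/2]$, the ratios $|A|/m$, $W/m$ and $V/\nu$ tend to one uniformly in probability, as does $\hat c/c$. For each $n$, choose an outcome in the event above for which these ratios are $1+o(1)$ and $\hat x\ge x_0$. Let $x_n$ be its value of $\hat x$. Then $m(x_n)\to\infty$ and $\nu(x_n)\ge\alpha m(x_n)/2$. By minimality, for each fixed $a>0$,
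$$\int_0^am(x_n+v)\,dv\ge\kappa\{m(x_n)-m(x_n+a)\}-o(m(x_n)).\tag{22}$$

Give $\rho_j(x_n)$ the weight $\mathbb P(U_j>x_n)/m(x_n)$. Along a further subsequence, these distributions converge to that of a variable $\rho\in[0,1]$. The nulls ensure that $\mathbb P(\rho=1)\ge\alpha/2$. By (17), $m(x_n+v)/m(x_n)\to\mathbb Ee^{-\rho v}$.

Pass to the limit in (22) and let $a\downarrow0$. This gives $\mathbb E\rho\le1/\kappa<1$. Hence $\rho$ is not constant, and Jensen's inequality is strict:
$$\int_0^\infty\mathbb Ee^{-\rho v}\,dv=\mathbb E[1/\rho]>\kappa .$$
So $x_n$ is dominant, a contradiction. This proves (21).

*Step 4: minimizers near $x_*$.* Fix $M$, and condition on $J=\{j:U_j>x_*-M\}$. By (17), $|J|=O_{\mathbb P}(1)$. By compactness, it suffices to consider sequences of conditioning sets with constant size, constant null labels, and convergent rates $\rho_j(x_*)$.

By (17), the excesses $U_j-(x_*-M)$, $j\in J$, converge to independent exponential variables. The nulls have rate one, and a zero rate means the value $+\infty$. Lemma 5 shows that minimizing (2) for these limiting variables has FDR at most $1/\kappa$. Zero rates are covered by letting positive rates decrease to zero, because the minimizing set is then almost surely eventually constant.

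On any fixed window $[x_*-M,x_*+M']$, the right side of (18) is $o_{\mathbb P}(1)$. So, with probability tending to one, $A(x)$ agrees with $\{j:U_j>x\}$ except for indices with $|U_j-x|=o(1)$. Also $W=(1+o(1))|A|$ and $\hat c\to c$. By (5), the minimum of $\mathcal C/2$ over each selected set therefore converges to the corresponding minimum in (2), up to a common additive constant.

The limiting minimizing set is almost surely unique, and it occurs within the window with probability tending to one as $M'\to\infty$. Hence, under a coupling for which the excesses converge, the probability that $|\hat x-x_*|\le M$ and $\hat{\mathcal S}$ differs from this set tends to zero. Thus
$$\limsup_n\mathbb E[\mathrm{FDP};\ |\hat x-x_*|\le M]\le1/\kappa .$$
Combining this with (20) and (21), and letting $M\to\infty$, proves the upper bound.

Finally, suppose $s\to\infty$, and take $s$ coefficients with $\theta_j=L$. Theorem 3 gives $\hat s-V=s+o_{\mathbb P}(s)$ and $V=(2/c)\hat s+o_{\mathbb P}(s)$. So the FDP converges in probability to $2/c$, and the bound is attained. ∎
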